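# The Complexity of Nonconvex Big-Data Optimization: a Near-Optimal Block-wise Incremental Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how many queries are needed to find an approximate stationary point of a smooth nonconvex finite sum when each query returns one block of the gradient of one component. The answer is an explicit formula, tight up to logarithmic factors for every profile of block Lipschitz constants. It is attained by a new algorithm, Block-wise Incremental Gradient with Tree-based tracking (BIG-T), which interconnects random block steps with a gradient tracker running on a hierarchy of time scales. The matching lower bound holds for all randomized algorithms. The optimal cost can be polynomially smaller than the costs of both variance reduction and block coordinate descent. It can also be polynomially larger than the cost of assigning the better of the two techniques to each block separately.**

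## I. Introduction

Training a large model typically amounts to solving

$$\min_{x\in\mathbb R^n} f(x):=\frac1S\sum_{s=1}^S f_s(x),\tag{1}$$

where the components $f_s$ are nonconvex and $x$ is split into $B$ blocks. When both $S$ and $n$ are large, the natural unit of work is one block $\nabla_b f_s(x)$ of one component gradient, which we call a *query*. Let $L$ be the Lipschitz constant of the gradients $\nabla f_s$, let $M_1\ge\dots\ge M_B$ be the block Lipschitz constants of $\nabla f$, and let $\Delta$ bound the initial optimality gap. We ask how many queries are needed to reach $\|\nabla f(x)\|\le\varepsilon$.

Earlier work falls into three groups: (i) incremental methods, (ii) block-wise methods, and (iii) methods combining the two features.

Incremental methods with recursive variance reduction [2]–[5] need as few as $O(S+\sqrt S L\Delta/\varepsilon^2)$ component gradients, each worth $B$ queries. For $B=1$, this rate was first proved optimal under mean-squared smoothness [3], [5]. Peng, Tang, and Jia [6] recently proved its optimality for individually smooth components.

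Randomized block coordinate descent [7], [8] needs $O(\sum_b M_b\,\Delta/\varepsilon^2)$ block gradients of $f$, each worth $S$ queries. For small $\varepsilon$, the better of these two approaches therefore costs

$$O\Big(\min\Big\{B\sqrt S L,\ S\sum_b M_b\Big\}\frac{\Delta}{\varepsilon^2}\Big).\tag{2}$$

The two features are combined in [9], [10] for convex problems and in [11], [12] for nonconvex ones. Our starting point is the BIG-A algorithm of Carnevale, Notarnicola, and Notarstefano [1], which uses one query per iteration. They prove asymptotic stationarity by separating the time scale of the gradient memory from that of the solution estimate. To the best of our knowledge, no existing worst-case guarantee improves on (2) for this class, and it was not known whether one could.

We settle this question. Define

$$N(a):=\min\Big\{k\ge0\ \Big|\ \sum_{b>k}M_b\le a\Big\},$$

$$\Psi(a):=S\sum_{b=1}^B\min\{a,M_b\}+\frac{L^2N(a)}{a},\qquad \mathcal C:=\inf_{a>0}\Psi(a).\tag{3}$$

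We prove that the query complexity of (1) is $\mathcal C\Delta/\varepsilon^2$, up to logarithmic factors in $SB$.

The second term in (3) reflects a conflict between the two techniques. Coordinate descent saves queries by taking rare, long steps, which make the trajectory rough. Variance reduction saves queries when the trajectory is smooth. BIG-T balances these effects, and our lower bound shows that every algorithm must do so. In the example of Section V, the two costs in (2) have order $S^{3/2}$, a block-by-block count predicts order $S$, and the true order is $S^{5/4}$.

The proofs borrow several ideas. The tracker is a nested estimator in the spirit of [4], arranged on a binary tree as in [13]. The hard instance uses gates similar to those in [14], and its noise operators are modeled on the creation operators of free probability [15]. The passage from span methods to arbitrary algorithms follows the idea of the Krylov reduction in [16].

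Section II describes BIG-T and states the results, which are proved in Sections III and IV. Section V works out an example. The appendix contains a lemma on random rotations.

*Notation:* The symbol $\oplus$ denotes an orthogonal sum, and $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. For a set of blocks $\mathcal T$, the corresponding part of the gradient is $\nabla_{\mathcal T}f$. We set $\lambda:=\log_2(2SB)$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

## II. BIG-T Algorithm: Description and Complexity Properties

The algorithm has a parameter $a\in[L/\sqrt S,L]$. Set $\rho:=L^2/(Sa)$, so that $\rho\le a$. Define the *tracked* and the *rare* blocks by

$$\mathcal T:=\{b\mid M_b>a\},\qquad \mathcal Z:=\{b\mid b>N(a)\}.$$

These sets are disjoint. Each block outside $\mathcal T$ receives a rate

$$r_b:=\begin{cases}M_b&\text{if }b\in\mathcal Z,\\ \max\{M_b,\rho\}&\text{otherwise,}\end{cases}$$

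and we let $R:=L+\sum_{b\notin\mathcal T}r_b$.

Starting from $x^0=0$, iteration $t$ draws an independent index $i^t$. It equals $0$ with probability $L/R$, and $b\notin\mathcal T$ with probability $r_b/R$. The update is

$$x^{t+1}_{\mathcal T}=x^t_{\mathcal T}-d^t/L\qquad\text{if } i^t=0,\tag{4a}$$

$$x^{t+1}_b=x^t_b-\nabla_bf(x^t)/r_b\qquad\text{if } i^t=b,\tag{4b}$$

and all other blocks are left unchanged.

The auxiliary variable $d^t$ estimates $\nabla_{\mathcal T}f(x^t)$. Let $H=2^K$ be the largest power of two not exceeding $R/a$. Since $R\le(B+1)L$, we have $K\le\lambda$. If $H$ divides $t$, set $d^t=\nabla_{\mathcal T}f(x^t)$. Otherwise, let $h=h(t)$ be the largest power of two dividing $t$, and set

$$d^t=d^{t-h}+\frac1{|\mathcal S^t|}\sum_{s\in\mathcal S^t}\big(\nabla_{\mathcal T}f_s(x^t)-\nabla_{\mathcal T}f_s(x^{t-h})\big).\tag{5}$$

If a rare block was drawn during iterations $t-h,\dots,t-1$, then $\mathcal S^t=\{1,\dots,S\}$. Otherwise, $\mathcal S^t$ consists of

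$$k_h:=\lceil 24KSah/R\rceil$$

independent uniform samples. Thus $d^t$ is the sum of one exact gradient and at most one increment for each of the $K$ scales $h$. Each of these terms is evaluated only when (4a) first needs it, and is then stored.

We work under the following conditions.

*Assumption 2.1:* Each $\nabla f_s$ is $L$-Lipschitz continuous. Each $\nabla_bf$ is $M_b$-Lipschitz continuous in $x_b$, where $L\ge M_1\ge\dots\ge M_B>0$. Moreover, $f(0)-\inf f\le\Delta$. ■

*Assumption 2.2:* An algorithm knows these constants and accesses the problem only through queries $\nabla_bf_s(x)$. The triples $(b,s,x)$ and the output are arbitrary measurable functions of past answers and of a random seed. ■

Let $Q_\varepsilon$ be the least query budget with which some algorithm returns an $\varepsilon$-stationary point, with probability at least $1/2$, on every such problem and for all block dimensions.

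*Theorem 2.3:* Let Assumption 2.1 hold. Then, the trajectories of BIG-T satisfy

$$\sum_{t=0}^{\infty}\mathbb E\|\nabla f(x^t)\|^2\le4R\Delta.\tag{6}$$

Moreover, the first $T$ iterations use at most $SB+54\lambda^2\Psi(a)T/R$ queries in expectation. ■

Our main result shows that this cost is optimal up to logarithmic factors.

*Theorem 2.4:* Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon^2\le c_1\Delta\min\{M_B,L/\sqrt S\}/\lambda^3$. Then,

$$\frac{c_2}{\lambda^5}\,\frac{\mathcal C\Delta}{\varepsilon^2}\ \le\ Q_\varepsilon\ \le\ c_3\lambda^2\,\frac{\mathcal C\Delta}{\varepsilon^2}.\tag{7}$$

The lower bound persists if every query also returns $f_1(x),\dots,f_S(x)$. ■

For equal block constants, the proof gives the exact order.

*Corollary 2.5:* If, in addition, $M_b=M$ for all $b$, then

$$Q_\varepsilon=\Theta\big(B\min\{\sqrt SL,SM\}\,\Delta/\varepsilon^2\big).\quad ■$$

When only $L$ is known, as in [1], we have $M=L$. In that case, block queries give no worst-case advantage over full component gradients.

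## III. Proof of Theorem 2.3

We view BIG-T as the feedback interconnection of the descent dynamics (4) and the tracker (5). We bound the gain of each subsystem and then close the loop. Let $g^t:=\nabla f(x^t)$ and $e^t:=d^t-g^t_{\mathcal T}$. For a fixed horizon $T$, define

$$G:=\sum_{t<T}\mathbb E\|g^t\|^2,\qquad W:=\sum_{t<T}\mathbb E\|e^t\|^2.$$

Both sums are finite, because there are finitely many outcomes up to time $T$.

### A. Descent Dynamics

By the descent lemma, (4a) changes $f$ by at most $(\|e^t\|^2-\|g^t_{\mathcal T}\|^2)/(2L)$. Since $r_b\ge M_b$, (4b) changes it by at most $-\|g_b^t\|^2/(2r_b)$. The index $i^t$ is independent of $(x^t,d^t)$. Averaging over it and summing over $t$ gives

$$G-W\le2R\Delta.\tag{8}$$

### B. Tracking Error

Let $\hat g^t$ be $g^t$ with its $\mathcal T$-part replaced by $d^t$. Let $z^t$ collect the blocks of $x^t$ outside $\mathcal Z$. Conditionally on everything preceding the draw of $i^t$, the increment $z^{t+1}-z^t$ has mean of norm at most $\|\hat g^t\|/R$ and second moment at most $\|\hat g^t\|^2/(R\rho)$.

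Split $z^t-z^{t-h}$ into its drift and martingale parts. Since $h\le R/a\le R/\rho$, we obtain

$$\mathbb E\|z^t-z^{t-h}\|^2\le2\Big(\frac h{R^2}+\frac1{R\rho}\Big)\sum_{k=t-h}^{t-1}\mathbb E\|\hat g^k\|^2\le\frac4{R\rho}\sum_{k=t-h}^{t-1}\mathbb E\|\hat g^k\|^2.$$

Let $\zeta^t$ be the sampling error of the increment in (5). It vanishes if a rare block was drawn. Otherwise, $\|x^t-x^{t-h}\|=\|z^t-z^{t-h}\|$. Using $L^2/\rho=Sa$, we get

$$\mathbb E\|\zeta^t\|^2\le\frac{L^2}{k_h}\mathbb E\|z^t-z^{t-h}\|^2\le\frac1{6Kh}\sum_{k=t-h}^{t-1}\mathbb E\|\hat g^k\|^2.$$

The $\zeta^t$ are martingale differences, and $\zeta^t$ enters exactly the errors $e^t,\dots,e^{t+h(t)-1}$. At each of the $K$ scales, the intervals $[t-h,t)$ are disjoint. Therefore,

$$W\le\frac16\sum_{t<T}\mathbb E\|\hat g^t\|^2\le\frac{G+W}3.\tag{9}$$

### C. Closing the Loop

Inequality (9) gives $W\le G/2$. Then (8) gives $G\le4R\Delta$ for every $T$, which proves (6).

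It remains to count queries. The steps (4b) have expected cost

$$\frac TR\,S\sum_{b\notin\mathcal T}r_b\le\frac TR\Big(S\sum_{b\notin\mathcal T}M_b+\frac{L^2N(a)}a\Big).$$

Each tracked block incurs three expected costs.

- The exact gradients cost at most $S\lceil T/H\rceil\le S+2SaT/R$.
- At scale $h$, a sampled increment costs $2k_h\le48KSah/R+2$. At most $T/h$ of them are evaluated, and at most one per execution of (4a). They thus cost at most $(48KSa+2L)T/R$ per scale.
- Rare blocks are drawn at most $aT/R$ times on average. Each draw forces at most one exact increment per scale, at a total cost of at most $2SaT/R$ per scale.

Since $L\le Sa$ and $K\le\lambda$, the sum is at most $S+54\lambda^2SaT/R$. Adding over $b\in\mathcal T$, where $\min\{a,M_b\}=a$, completes the proof. ■

## IV. Proof of Theorem 2.4

Section IV-A proves the upper bound and reduces the lower bound to one proposition. Section IV-B builds a linear subsystem, called a *stage*, and Section IV-C shows that information crosses it slowly. Section IV-D connects stages through nonconvex gates. Section IV-E extends the conclusion to arbitrary algorithms.

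### A. Upper Bound and Reduction to a Single Scale

For $a\in[L/\sqrt S,L]$, run BIG-T for $T=\lceil16R\Delta/\varepsilon^2\rceil$ iterations and return a uniformly chosen iterate. Abort if the number of queries exceeds four times the bound in Theorem 2.3. Two applications of Markov's inequality give success probability at least $1/2$. The budget is $O(SB+\lambda^2\Psi(a)\Delta/\varepsilon^2)$.

At most $N(a)$ blocks satisfy $M_b>a$. Hence, for $a<L/\sqrt S$, we have $\Psi(L/\sqrt S)\le2\Psi(a)$. For $a>L$, we have $\Psi(a)\ge S\sum_bM_b$, and this cost is attained by (4) with $\mathcal T=\emptyset$ and $r_b=M_b$, by (8) with $W=0$. The same count of blocks, together with $Sa+L^2/a\ge\sqrt SL$, gives

$$\mathcal C\ge\sum_b\min\{SM_b,\sqrt SL\}.\tag{10}$$

Thus, for $c_1\le1$, the term $SB$ is at most $\mathcal C\Delta/\varepsilon^2$. This proves the upper bound in (7).

The lower bound rests on the following statement.

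*Proposition 4.1:* Let $P\in\{1,\dots,B\}$ and $a\in(0,M_P]$ satisfy $SPa^2\le L^2N(a)$. Set

$$J:=3+\big\lceil\log_2\max\{1,a\sqrt S/L\}\big\rceil.$$

If $\varepsilon^2\le c_4a\Delta/J^3$, then $Q_\varepsilon\ge c_5SPa\Delta/(J^4\varepsilon^2)$, even when function values are returned. ■

To deduce (7), let $F(a):=S\sum_b\min\{a,M_b\}$, and call $a$ *admissible* if $aF(a)\le L^2N(a)$. Decreasing $a$ preserves admissibility. Every $a<\min\{M_B,L/\sqrt S\}$ is admissible, and no $a\ge\sum_bM_b$ is. Choose an admissible $a_0$ such that $2a_0$ is not admissible. Then

$$\mathcal C\le\Psi(2a_0)\le2F(2a_0)\le4F(a_0).$$

Let $P$ maximize $k\min\{a_0,M_k\}$ over $k$, and set $a:=\min\{a_0,M_P\}$. Since $\min\{a_0,M_k\}\le Pa/k$, we have $F(a_0)\le\lambda SPa$. Admissibility of $a$ gives $SPa^2\le aF(a)\le L^2N(a)$. Finally, $a\ge\frac12\min\{M_B,L/\sqrt S\}$ and $J\le4\lambda$. Proposition 4.1 now yields the lower bound in (7).

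For Corollary 2.5, take $P=B$ and $a=\frac12\min\{M,L/\sqrt S\}$, so that $N(a)=B$ and $J=3$. The matching upper bound is (2).

### B. Construction of a Stage

We now prove Proposition 4.1. Write $\alpha:=a/L\le1$ and $N:=N(a)$, so that

$$N\ge SP\alpha^2.\tag{11}$$

We claim that $\sum_b\min\{M_b,a/N\}\ge a$. If $M_N\ge a/N$, the first $N$ terms suffice. Otherwise, the terms with $b\ge N$ suffice, by minimality of $N$. Normalizing gives positive weights with

$$\sum_bw_b=1,\qquad w_b\le\min\{M_b/a,\ 1/N\}.\tag{12}$$

Fix a block $p\le P$ and a query budget $Q$. A stage consists of *cells*. For each $j\in\{1,\dots,J-1\}$ and each $b$, there is a cell $(j,b)$ in block $b$. There is also a terminal cell $*$ in block $p$.

Let $u$ be a unit vector. Starting from $\mathcal H^{-1}:=\{0\}$, define the Euclidean spaces

$$\mathcal H^k_*:=\mathbb Ru\oplus(\mathcal H^{k-1})^S,\qquad \mathcal H^k_{j,b}:=\mathcal H_*^k\oplus(\mathcal H^{k-1})^S,\qquad \mathcal H^k:=\bigoplus_c\mathcal H^k_c,$$

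where $c$ ranges over the cells. By induction, $\mathcal H^{k-1}\subset\mathcal H^k$, cell by cell. The stage variable is $x\in\mathcal H^Q$. In each cell $c$, the second summand holds the *noise part* $\nu_c(x)$. In cell $(j,b)$, the first summand holds the *signal part* $\sigma_{j,b}(x)\in\mathcal H_*^Q$.

Define the levels $y_j(x)\in\mathcal H^Q_*$ and the energy $E$ by

$$y_j(x):=\sum_b\sqrt{w_b}\,\sigma_{j,b}(x)\quad(j<J),\qquad y_J(x):=x_*,$$

$$E(x):=\tfrac12\|y_1\|^2+\tfrac12\sum_{j<J}\|y_j-y_{j+1}\|^2=:\tfrac12\langle x,Ax\rangle,$$

with $A$ symmetric.

Next we define terms that cancel in the average but disturb every single query. For an $S$-tuple $v=(v_1,\dots,v_S)$, write $v_\Sigma:=\sum_sv_s$ and $(Dv)_s:=v_s-v_\Sigma/S$. Let $[\xi]_s$ be the tuple with $\xi$ in slot $s$ and zeros elsewhere. Set $\kappa_{j,b}:=\sqrt{w_b/J}$ and $\kappa_*:=1/\sqrt J$, so that $\sum_c\kappa_c^2=1$.

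Let $C_sx$ be the vector whose noise part in each cell $c$ is $\kappa_cD[\Pi_{\mathcal H^{Q-1}}x]_s$ and whose other parts vanish. Then

$$\|C_s\|\le1,\qquad\sum_sC_s=0,\qquad C_s^\top x=\sum_c\kappa_c\,(D\nu_c(x))_s.\tag{13}$$

We also have $\|Dv\|^2=\|v\|^2-\|v_\Sigma\|^2/S$. Hence, if $v$ has at most $k\le S/2$ nonzero entries, the Cauchy–Schwarz inequality gives

$$\|v\|^2\le2\|Dv\|^2,\qquad\|v_\Sigma\|^2\le2k\|Dv\|^2.\tag{14}$$

### C. Information Flow in a Stage

Consider the following *span process*. It maintains a subspace $\mathcal K_c$ of each cell, and we write $\mathcal K:=\bigoplus_c\mathcal K_c$. Initially, each $\mathcal K_{1,b}$ is spanned by $(u,0)$, and the other subspaces are zero.

A *probe* is a triple $(b,s,\xi)$ with $\xi\in\mathcal K$. For each cell $c$ in block $b$, it adds to $\mathcal K_c$ the $c$-part of

$$(\alpha A+C_s+C_s^\top)\xi.$$

At most $Q$ probes are made. The stage is *solved* once $\|\Pi_{\mathcal K_*}u\|>1/2$.

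*Lemma 4.2:* Suppose that at most $SP/(200J)$ probes have been made, of which at most $S/(200J)$ concern block $p$. Then, the stage is not solved. ■

*Proof:* Let $q_b$ count the probes to block $b$, and let $q:=\sum_bq_b$. Let $\mathcal V_b\subset\mathcal K^S$ be spanned by the tuples $[\xi]_s$ of those probes.

*Step 1: structure of the subspaces.* The following properties hold after $k$ probes.

- $\mathcal K\subset\mathcal H^k$, so the projector in the definition of $C_s$ fixes every probe vector.
- Noise parts of vectors in $\mathcal K_{j,b}$ lie in $D\mathcal V_b$.
- All signal parts of vectors in $\mathcal K$, and all of $\mathcal K_*$, lie in $\mathcal L:=\mathbb Ru\oplus D\mathcal V_p$.

They hold initially. By (13), they imply $C_s^\top\mathcal K\subset\mathcal K$, so the term $C_s^\top\xi$ adds nothing. The terms $\alpha A\xi$ and $C_s\xi$ preserve them by definition. Consequently, for $1<j<J$,

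$$\mathcal K_{j,b}=\Big\{\big(\alpha(2y_j-y_{j-1}-y_{j+1})(v_\Sigma),\ J^{-1/2}Dv\big)\ \Big|\ v\in\mathcal V_b\Big\}.\tag{15a}$$

Since $y_J(\xi)\in\mathcal K_*$ for every probe, we also have

$$\mathcal K_*=\big\{-\alpha y_{J-1}(v_\Sigma)+J^{-1/2}Dv\ \big|\ v\in\mathcal V_p\big\}.\tag{15b}$$

*Step 2: attenuation along the levels.* Fix any time up to the present. Let $\Pi^\perp$ project $\mathcal H^Q_*$ onto $\mathcal K_*^\perp$, and define

$$\beta_j:=\max\{\|\Pi^\perp y_j(x)\|\mid x\in\mathcal K,\ \|x\|\le1\},\qquad\eta:=\frac1{\alpha\sqrt S}.$$

Then $\beta_1\le1$ and $\beta_J=0$. Fix $1<j<J$ and put $\bar\beta:=\beta_{j-1}+2\beta_j+\beta_{j+1}$. If $q_b\le S/2$, then (14) and (15a) give

$$\|\Pi^\perp\sigma_{j,b}(x)\|^2\le2J\alpha^2q_b\,\bar\beta^2\,\|x_{j,b}\|^2\qquad\text{for all }x\in\mathcal K.$$

There are at most $2q/S$ other blocks, and for them we use the bound $\|x_{j,b}\|^2$. The Cauchy–Schwarz inequality, (12), and (11) yield

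$$\beta_j^2\le\frac{2J\alpha^2q}N\bar\beta^2+\frac{2q}{SN}\le\frac{\bar\beta^2+\eta^2}{100}.$$

It follows that

$$8\beta_j\le\beta_{j-1}+\beta_{j+1}+\eta.$$

The sequence $2^{1-j}+\eta/6$ satisfies the reverse inequality and dominates $\beta_j$ at $j=1$ and $j=J$. It therefore dominates $\beta_j$ everywhere, since a positive maximum of the difference would be at most a quarter of itself. By the choice of $J$,

$$\beta_{J-1}\le2^{2-J}+\eta/6\le\eta.\tag{16}$$

*Step 3: the terminal cell.* By (14), $\|Dv\|$ is a Euclidean norm on $\mathcal V_p$. Let $v^1,v^2,\dots$ be the orthonormal basis for this norm obtained by Gram–Schmidt in chronological order. By (15b), the probe that creates $v^k$ enlarges $\mathcal K_*$ by the vector

$$\chi=-\alpha y_{J-1}(v_\Sigma^k)+J^{-1/2}Dv^k.$$

Just before this probe, $\mathcal L$ contains $u$, $\mathcal K_*$, and $y_{J-1}(v^k_\Sigma)$, while $Dv^k$ is a unit vector orthogonal to $\mathcal L$. Hence $\|\Pi^\perp\chi\|^2\ge1/J$. Moreover, (16) gives $|\langle\Pi^\perp\chi,u\rangle|\le\|v_\Sigma^k\|/\sqrt S$. The probe thus increases $\|\Pi_{\mathcal K_*}u\|^2$ by

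$$\frac{\langle\Pi^\perp\chi,u\rangle^2}{\|\Pi^\perp\chi\|^2}\le\frac JS\|v^k_\Sigma\|^2.$$

In the standard norm, $\mathcal V_p$ has an orthonormal basis of tuples with one nonzero entry. The map $v\mapsto v_\Sigma$ therefore has squared Hilbert–Schmidt norm $\dim\mathcal V_p\le q_p$. By (14), passing to the norm $\|Dv\|$ at most doubles this quantity, so $\sum_k\|v_\Sigma^k\|^2\le2q_p$. We conclude that

$$\|\Pi_{\mathcal K_*}u\|^2\le2Jq_p/S\le1/100.\quad ■$$

### D. Interconnection of the Stages

Replace each cell space by $m$ orthogonal copies, with $m$ to be chosen later. A cell variable is now a matrix with $m$ columns, equipped with the Frobenius norm. The maps $y_j$, $A$, and $C_s$ act column by column. Let $\omega$ be the first basis vector of $\mathbb R^m$, and set $\bar u:=u\omega^\top$.

Fix two smooth functions with bounded first and second derivatives.

- $\gamma:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and vanishes on $[1/4,\infty)$.
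- $\varphi:\mathbb R\to[0,4]$ satisfies $0\le\varphi'\le1$, with $\varphi'=1$ on $[-1,1]$.

Define the gate $\Gamma(y):=\gamma(\|y-\bar u\|^2)$. For each $p\le P$, form a *tower* of $I$ stages $x^{p,1},\dots,x^{p,I}$, whose terminal cells lie in block $p$. Its cost is

$$U_p:=\sum_{i=1}^I\Big(E(x^{p,i})-\Gamma\big(y_J(x^{p,i-1})\big)\,\varphi\big(\langle\bar u,y_1(x^{p,i})\rangle\big)\Big),$$

where the gate factor is $1$ for $i=1$. Block $b$ of the full variable collects the cells assigned to $b$ in all stages. Set

$$\tilde f_s(x):=\alpha\sum_pU_p+\sum_{p,i}\langle x^{p,i},C_sx^{p,i}\rangle.\tag{17}$$

By (13), the average of these components is $\tilde f=\alpha\sum_pU_p$. In particular, $\tilde f(0)-\inf\tilde f\le4\alpha PI$.

As a function of the levels, $U_p$ has a Hessian bounded by an absolute constant. Indeed, each level enters at most three terms, and each term has a bounded Hessian. The map from a tower to its levels has orthonormal rows. Its restriction to block $b$ has squared norm $w_b$ if $b\ne p$, and $1$ if $b=p$. By (12), (13), and $a\le M_P$, there is thus a constant $c_6$ such that each $\nabla\tilde f_s$ is $c_6$-Lipschitz and $\tilde f$ has block constants at most $c_6M_b/L$.

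*Lemma 4.3:* If $\|\nabla U_p\|\le1/(8J^{3/2})$, then $\Gamma(y_J(x^{p,i}))=1$ for all $i\le I$. ■

*Proof:* We proceed by induction on $i$, so the gate entering stage $i$ equals $1$. In this stage, let $g_j$ be the partial gradient of $U_p$ with respect to $y_j$. Then $\sum_j\|g_j\|^2\le\|\nabla U_p\|^2$. Set

$$e_j:=y_j-\bar u,\qquad\theta:=\langle\bar u,y_1\rangle,\qquad V:=\|e_1\|^2+\sum_{j<J}\|e_j-e_{j+1}\|^2.$$

Since $\varphi\ge0$ and $\gamma'\le0$, the outgoing gate contributes a nonnegative multiple of $e_J$ to $g_J$. Therefore,

$$\sum_j\langle g_j,e_j\rangle\ge V+(1-\varphi'(\theta))(\theta-1)\ge V/2.$$

For the last step, the product is nonnegative when $\theta\ge-1$. When $\theta<-1$, it is at least $-(1-\theta)^2/2\ge-\|e_1\|^2/2$.

Since $\|e_j\|^2\le JV$ for every $j$, the Cauchy–Schwarz inequality gives $\sqrt V\le2J\|\nabla U_p\|$. Hence $\|e_J\|\le2J^{3/2}\|\nabla U_p\|\le1/4$, and so $\Gamma(y_J)=1$. ■

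### E. Reverting to Arbitrary Algorithms

Set $Q:=\lfloor SPI/(800J)\rfloor$. Rotate every cell of every stage by an independent uniform orthogonal matrix, and run any algorithm with $Q$ queries on the rotated instance. In the coordinates of (17), let $x^1,\dots,x^Q$ be its query points and $x^{Q+1}$ its output.

By Lemma A.1, each cell of $x^k$ lies in the span of the earlier answers in that cell and of certain independent Gaussian matrices. The rows of all these Gaussian matrices span a rotation-invariant random subspace $\mathcal U\subset\mathbb R^m$, whose dimension is bounded independently of $m$. For large $m$, we thus have $\|\Pi_{\mathcal U}\omega\|\le1/10$ with probability at least $9/10$. The rest of the argument is deterministic on this event.

Let $\omega'$ be the normalized projection of $\omega$ onto $\mathcal U^\perp$, so that $\|\omega-\omega'\|\le1/5$. The *contraction* $x\mapsto x\omega'$ annihilates all the Gaussian matrices. It commutes with $A$, $C_s$, and $C_s^\top$, and it sends $\bar u$ to a multiple of $u$.

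Attach a span process to each stage. It starts when the preceding stage is solved, or at time zero for the first stage of a tower. Its probes are the subsequent contracted queries. Before it starts, set $\mathcal K=\{0\}$. We claim that, for every $k$, each stage that is unsolved after $k-1$ answers has two properties:

(a) the contraction of its part of $x^k$ lies in its current space $\mathcal K$;

(b) its outgoing gate vanishes in a neighborhood of $x^k$.

Property (a) implies (b). Indeed, the terminal cell $y$ of the stage satisfies

$$|\langle y,\bar u\rangle|\le|\langle y\omega',u\rangle|+\tfrac15\|y\|\le\tfrac7{10}\|y\|,$$

and hence $\|y-\bar u\|^2\ge0.51>1/4$.

We prove (a) by induction on $k$. For $k=1$, the contraction is zero. Suppose that both properties hold up to $k$. By (b), the gradient of $\tilde f_s$ in an unsolved stage is $(\alpha A+C_s+C_s^\top)$ applied to the stage variable, plus multiples of $(\bar u,0)$ in the cells $(1,b)$. These multiples appear only if the process has started. Thus every contracted answer so far lies in the updated space $\mathcal K$, and Lemma A.1 gives (a) for $k+1$.

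Within a tower, the stages are solved during disjoint time intervals. Let $Q_p$ be the total number of queries to block $p$. By Lemma 4.2, the number of solved stages in tower $p$ is at most

$$\frac{200J}S\Big(\frac QP+Q_p\Big).$$

The sum over $p$ is at most $400JQ/S\le PI/2$. Hence the last stage is unsolved in at least $P/2$ towers. Property (b) and Lemma 4.3 then give

$$\|\nabla\tilde f(x^{Q+1})\|>\frac{\alpha\sqrt{P/2}}{8J^{3/2}}.\tag{18}$$

It remains to rescale. Set

$$f_s(x):=\frac{L\delta^2}{c_6}\tilde f_s(x/\delta),\qquad\delta:=\frac{12c_6J^{3/2}\varepsilon}{a\sqrt P},\qquad I:=\Big\lfloor\frac{a\Delta}{576c_6J^3\varepsilon^2}\Big\rfloor.$$

The choice $c_4=1/(576c_6)$ ensures $I\ge1$. These functions, and all their cell-wise rotations, satisfy Assumption 2.1. By (18), the output has gradient norm larger than $\varepsilon$ with probability at least $9/10$. By averaging, the same holds for some fixed rotation. Hence $Q_\varepsilon>SPI/(800J)$, which proves Proposition 4.1 and Theorem 2.4. ■

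## V. An Illustrative Example

Let $B=S\ge16$ be a perfect square. Suppose that $\sqrt S$ blocks have $M_b=L$ and that all the others have $M_b=L/S$.

For $a=LS^{-1/4}$, both terms of $\Psi(a)$ are $O(LS^{5/4})$. For larger $a$, the first term is at least $LS^{5/4}$. For smaller $a$, we have $N(a)\ge S-S^{3/4}\ge S/2$, so the second term is at least $LS^{5/4}/2$. Therefore $\mathcal C=\Theta(LS^{5/4})$. The table reports query counts in units of $L\Delta/\varepsilon^2$, omitting logarithms.

| Method or bound | Queries |
|---|---|
| Variance reduction | $S^{3/2}$ |
| Block coordinate descent | $S^{3/2}$ |
| **BIG-T, and the lower bound for all algorithms** | $\boldsymbol{S^{5/4}}$ |
| Block-by-block count (10), not attainable | $S$ |

BIG-T updates the blocks with small constants $S^{1/4}$ times more often than their smoothness requires, with correspondingly shorter steps. The extra queries smooth the trajectory and make the remaining blocks cheaper to track.

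## VI. Conclusions

We characterized, up to logarithmic factors, the query complexity of block-wise incremental nonconvex optimization for every profile of block constants. Combining block steps with variance reduction can give a polynomial gain over both, and formula (3) quantifies the unavoidable interference between them. The bounds count queries rather than arithmetic operations, and the hard instances have very large dimension. Removing the logarithmic gap and determining the complexity in fixed dimension remain open.

## Appendix

### A. Random Rotations and Span Methods

The next lemma is a cell-wise version of the principle behind the reduction in [16].

*Lemma A.1:* Split each block into orthogonal cells, and let $O$ act on each cell $c$ by an independent uniform orthogonal matrix $O_c$. Run an algorithm with $Q$ queries, with indices $(b_k,s_k)$, on the functions $f_s(O\,\cdot)$. The answers may include all function values. Let $x^1,\dots,x^{Q+1}$ be the images under $O$ of the query points and of the output. Then, the run can be coupled with independent standard Gaussian vectors $g_c^k$ such that, almost surely,

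$$x_c^k\in\operatorname{span}\Big(\{g_c^l\mid l\le k\}\cup\{\nabla_cf_{s_l}(x^l)\mid l<k,\ c\text{ in block }b_l\}\Big)$$

for all $c$ and $k$. ■

*Proof:* Suppose that $O_c$ is uniform among the orthogonal maps with a prescribed restriction to a subspace $\mathcal W_c$. For a unit vector $z\perp\mathcal W_c$, the vector $O_cz$ is uniform on the unit sphere of $(O_c\mathcal W_c)^\perp$. Given this vector, $O_c$ is again uniform among the maps with the prescribed restriction to $\mathcal W_c\oplus\mathbb Rz$. The analogous statement holds for $O_c^\top$.

We may therefore generate each $O_c$ gradually, taking $\mathcal W_c$ to be the span of the $c$-parts of the algorithm's past queries and answers. For the $k$-th point, generate the image of its component orthogonal to $\mathcal W_c$ by projecting a fresh Gaussian vector $g_c^k$ onto $(O_c\mathcal W_c)^\perp$ and rescaling. This determines $x^k$, and hence all values and gradients at $x^k$. Then generate $O_c^\top\nabla_cf_{s_k}(x^k)$ for the cells of block $b_k$, using further independent randomness.

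By induction, $O_c\mathcal W_c$ is contained in the span of the Gaussian vectors drawn so far and the gradients returned so far. The claim follows. ■
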